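\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PSO}{\mathrm{PSO}}

\begin{document}

\title{\bf Polynomial Stein operators for the Gaussian distribution: a short proof of the structure theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
Azmoodeh, Gasbarra and Gaunt proved that, on the usual classes of test functions, the polynomial Stein operators for the standard Gaussian distribution form a maximal right ideal of the first Weyl algebra, generated by $\partial-x$. They also found a basis of this ideal, and the Bernstein dimensions of the ideal and its quotient. In this note, we derive all of these statements from one elementary lemma: every proper right ideal that contains $\partial-x$ has the same explicit basis. The lemma follows from the product rule. From probability we need only Stein's first order identity and a single test function with non-zero mean, and the two dimensions are found by counting basis elements.
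\end{abstract}

\section{Introduction}

We first fix the objects to be studied. Throughout, $N\sim N(0,1)$ and $\partial=\mathrm{d}/\mathrm{d}x$. We write $A=A_1(\R)$ for the first Weyl algebra, which consists of the operators $\sum_{t=0}^Tp_t\partial^t$ with $p_t\in\R[x]$, multiplied by composition. The following is the Gaussian case of \cite[Definition 1.1]{AGG22}, with the requirements on the test functions made explicit.

\begin{mydef}[\textbf{Polynomial Stein operators}]\label{def:PSO}
Call a class $\mathcal{F}$ of smooth real functions on $\R$, each of at most polynomial growth, \textbf{admissible} if
\begin{itemize}
\item[(a)] $Lf\in\mathcal{F}$ whenever $L\in A$ and $f\in\mathcal{F}$, and
\item[(b)] $\E[f_0(N)]\neq0$ for at least one $f_0\in\mathcal{F}$.
\end{itemize}
Given such a class, the set of \textbf{polynomial Stein operators} for $N$ is
\[
\PSO(N)=\{S\in A\,:\,\E[Sf(N)]=0\ \text{for all } f\in\mathcal{F}\}.
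\]
\end{mydef}

\begin{rem}[\textbf{The test functions}]
The four fixed classes used in \cite{AGG22} are $\R[x]$, $C_c^\infty(\R)$, the Schwartz class, and the smooth functions with polynomially bounded derivatives. Each is stable under $A$ and contains a non-zero, non-negative function, and so is admissible. That paper also allows a class which depends on the operator. We cover it in Remark \ref{rem:dependent}.
\end{rem}

The best known element of $\PSO(N)$ is $G=\partial-x$, on which Stein's method for normal approximation is built \cite{Ste72}. Further elements involve the Hermite polynomials $H_k$. The operators $H_k\partial^t-H_{k+t}$ occur in Barbour's work on asymptotic expansions \cite{Bar86}, and those with $k=0$ or $t=1$ were studied by Goldstein and Reinert \cite{GR05}. Azmoodeh, Gasbarra and Gaunt brought the Weyl algebra into the subject. Their main theorem \cite[Theorem 3.1]{AGG22} says that Barbour's operators are a basis of $\PSO(N)$, that $\PSO(N)$ equals $GA$ and is a maximal right ideal, and that $A/\PSO(N)$ is holonomic whereas $\PSO(N)$ is not. Our purpose is to give a simpler proof of the whole of this theorem, which is restated as Theorem \ref{thm:main}.

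The original proof treats the assertions one at a time. The basis comes from a criterion for membership of $\PSO(N)$, obtained by integrating a general operator by parts; necessity of the criterion requires that no non-zero polynomial be orthogonal to all test functions. Each basis element is then factorised through $G$. Maximality is referred to an exercise in \cite{Lam01}. The remaining claims rest on Bernstein's inequality and on the theorem that a finitely generated $A$-module is holonomic exactly when it is torsion.

We know of no other proof in print, although one can be assembled from standard $D$-module theory. Formal adjoints carry $\PSO(N)$ to the annihilator of $e^{-x^2/2}$. Division by $\partial+x$ determines this annihilator, and its maximality follows on twisting the simple module $\R[x]$ by an automorphism of $A$. See \cite[Chapter 5]{Cou95} for these tools, and \cite[Theorem 1.4]{BG26} for a much more general result on when annihilators are principal. This route also begins by integrating a general operator by parts and separating polynomials by test functions, and it leaves the basis to a further argument.

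Our observation is that the argument needed for maximality can be made to do all of the work. In Lemma \ref{lem:key}, we show that Barbour's operators are a basis of \emph{any} proper right ideal containing $G$. Applied to $\PSO(N)$, this gives the basis. Applied to $GA$, it gives the generator. Applied to a proper right ideal containing $\PSO(N)$, it gives maximality. Thus we need no membership criterion, separation property, adjoint or automorphism, and a direct count replaces the theorems on holonomic modules.

The two calculations in the lemma are not new. The first is the commutator argument classically used to show that the Weyl algebra is simple \cite[Chapter 2]{Cou95}. The second is the telescoping sum of \cite[Lemma 3.2 and proof of Theorem 3.1]{AGG22}, read modulo the ideal. It is also a familiar device to identify a proper ideal by finding a maximal one inside it. What we contribute is the arrangement, which makes the other steps unnecessary. Both calculations are carried out in full below.

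\section{Auxiliary background}

\subsection{The Weyl algebra and the Bernstein dimension}

The monomials $x^k\partial^t$, $k,t\ge0$, are a basis of $A$ over $\R$. We regard $\R[x]$ as the subalgebra of multiplication operators. In particular, for $p\in\R[x]$, the expressions $\partial p$ and $Gp$ denote products in $A$, and the derivative of $p$ is written $p'$. The product rule reads $\partial p=p\partial+p'$. Since $x$ commutes with $p$, it gives
\begin{equation}\label{eq:product}
Gp=pG+p',\qquad p\in\R[x].
\end{equation}

A right ideal is a linear subspace $I\subseteq A$ with $IA\subseteq I$. It is proper if $1\notin I$, and maximal if it is proper and lies in no other proper right ideal. We write $L\equiv L'\pmod I$ if $L-L'\in I$. Such a congruence may be multiplied on the right by any element of $A$.

\begin{mydef}[\textbf{Bernstein dimension}]\label{def:dim}
Let $\mathscr{F}_\nu$ be the span of the $x^k\partial^t$ with $k+t\le\nu$. The \textbf{Bernstein dimension} $d(M)$ of a non-zero cyclic right module $M=mA$ is the degree of the polynomial in $\nu$ that equals $\dim_\R(m\mathscr{F}_\nu)$ for large $\nu$. Such a module is \textbf{holonomic} if $d(M)=1$.
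\end{mydef}

This is the usual definition, applied to the good filtration $(m\mathscr{F}_\nu)_{\nu\ge0}$. Every good filtration gives the same degree; see \cite[Chapter 9]{Cou95}.

\subsection{Hermite polynomials}

The Hermite polynomials are defined by
\begin{equation}\label{eq:hermite}
H_0=1,\qquad H_{k+1}=xH_k-H_k'.
\end{equation}
By induction, $H_k$ is monic of degree $k$. Hence the operators $H_k\partial^t$, $k,t\ge0$, are a basis of $A$, and those with $k+t\le\nu$ are a basis of $\mathscr{F}_\nu$.

\section{Algebraic structure of $\PSO(N)$}

We can now state the structure theorem.

\begin{thm}[Azmoodeh, Gasbarra and Gaunt]\label{thm:main}
Let $N\sim N(0,1)$ and $G=\partial-x$. The following hold for every admissible class $\mathcal{F}$.
\begin{itemize}
\item[(a)] A basis of the real vector space $\PSO(N)$ is
\[
\mathfrak{B}=\big\{S(k,t):=H_k\partial^t-H_{k+t}\,:\,k\ge0,\ t\ge1\big\}.
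\]
\item[(b)] $\PSO(N)$ is the principal right ideal $GA$, and this right ideal is maximal.
\item[(c)] $d(A/\PSO(N))=1$ and $d(\PSO(N))=2$. Thus the right module $A/\PSO(N)$ is holonomic, and $\PSO(N)$ is not.
\end{itemize}
\end{thm}

\begin{rem}
The display in \cite[Theorem 3.1]{AGG22} also allows $t=0$. As $S(k,0)=0$, these indices must be left out, as they are in the introduction of that paper.
\end{rem}

All three parts will be deduced from the next lemma, which involves no probability.

\begin{lem}\label{lem:key}
Let $I$ be a proper right ideal of $A$ that contains $G$. Then $I\cap\R[x]=\{0\}$, and $\mathfrak{B}$ is a basis of $I$.
\end{lem}

\begin{proof}
If a polynomial $p$ lies in $I$, then so does $p'=Gp-pG$, by \eqref{eq:product}. Were $p$ non-zero, repeated differentiation would put a non-zero constant in $I$, which is impossible as $I$ is proper. Hence $I\cap\R[x]=\{0\}$.

By \eqref{eq:product} and \eqref{eq:hermite}, we have $H_k\partial-H_{k+1}=GH_k\in I$ for every $k\ge0$. Multiplying on the right by powers of $\partial$ gives
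\begin{equation}\label{eq:shift}
H_k\partial^t\equiv H_{k+1}\partial^{t-1}\equiv\cdots\equiv H_{k+t}\pmod I,
\end{equation}
so $\mathfrak{B}\subseteq I$.

Finally, $\mathfrak{B}$ together with $H_0,H_1,\ldots$ is a basis of $A$, because it arises from the basis $(H_k\partial^t)$ by subtracting from each element with $t\ge1$ an element with $t=0$. So $\mathfrak{B}$ is linearly independent, and any $L\in I$ can be written as $L=S+r$ with $S\in\operatorname{span}\mathfrak{B}$ and $r\in\R[x]$. Then $r=L-S\in I\cap\R[x]$, and therefore $L=S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The linear space $\PSO(N)$ is a right ideal by condition (a) of Definition \ref{def:PSO}, and it is proper by condition (b). It contains $G$ by Stein's identity: for $f\in\mathcal{F}$,
\begin{equation}\label{eq:stein}
\E[f'(N)-Nf(N)]=\frac{1}{\sqrt{2\pi}}\int_\R\big(f(x)e^{-x^2/2}\big)'\,\mathrm{d}x=0.
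\end{equation}
By Lemma \ref{lem:key}, it has basis $\mathfrak{B}$.

\vspace{2mm}

\noindent(b) The lemma applies equally to $GA$, which is proper because it lies in $\PSO(N)$, and to any proper right ideal containing $\PSO(N)$. All of these ideals have basis $\mathfrak{B}$, so they all equal $\PSO(N)$.

\vspace{2mm}

\noindent(c) The quotient $A/\PSO(N)$ is generated by the class of $1$. By \eqref{eq:shift}, the image of $\mathscr{F}_\nu$ in it is spanned by the classes of $H_0,\ldots,H_\nu$. These are independent, since $\PSO(N)\cap\R[x]=\{0\}$. The image therefore has dimension $\nu+1$, and $d(A/\PSO(N))=1$.

The module $\PSO(N)$ is generated by $G$. The map $L\mapsto GL$ is injective, since it turns a highest order term $p_T\partial^T$ into $p_T\partial^{T+1}$. Hence $\dim(G\mathscr{F}_\nu)=\dim\mathscr{F}_\nu=(\nu+1)(\nu+2)/2$, and $d(\PSO(N))=2$.
\end{proof}

\begin{rem}[\textbf{Test functions that depend on the operator}]\label{rem:dependent}
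For a non-zero operator $S=\sum_{t=0}^Tp_t\partial^t$ with $m=\max_t\deg p_t$, one may instead test against the class $\mathcal{F}_S$ of all $f\in C^T(\R)$ such that $\E|N^jf^{(t)}(N)|<\infty$ for $0\le j\le m$ and $0\le t\le T$. This convention yields the same Stein operators, so Theorem \ref{thm:main} holds for it too.

Indeed, $\R[x]\subseteq\mathcal{F}_S$, so a Stein operator in this sense lies in $GA$. Conversely, let $S=GL$, where $L$ has order at most $T-1$, and let $f\in\mathcal{F}_S$. Put $f_n(x)=\chi(x/n)f(x)$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$. Then $Lf_n\in C_c^1(\R)$, and the calculation \eqref{eq:stein} gives $\E[Sf_n(N)]=0$. Also, $Sf_n\to Sf$ pointwise, and $|Sf_n|\le C(1+|x|^m)\sum_{t=0}^T|f^{(t)}|$ with $C$ independent of $n\ge1$. By dominated convergence, $\E[Sf(N)]=0$.
\end{rem}

\begin{thebibliography}{AGG22}

\bibitem[AGG22]{AGG22}
\textsc{Azmoodeh, E., Gasbarra, D., Gaunt, R. E.} (2022)
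\newblock Polynomial Stein operators: a noncommutative algebra perspective.
\newblock arXiv:2212.07321.

\bibitem[Bar86]{Bar86}
\textsc{Barbour, A. D.} (1986)
\newblock Asymptotic expansions based on smooth functions in the central limit theorem.
\newblock \emph{Probab. Th. Rel. Fields} \textbf{72}, 289--303.

\bibitem[BG26]{BG26}
\textsc{Berest, Y., Goldberg, I.} (2026)
\newblock Strongly holonomic functions on curves.
\newblock arXiv:2611.29063.

\bibitem[Cou95]{Cou95}
\textsc{Coutinho, S. C.} (1995)
\newblock \emph{A Primer of Algebraic D-Modules}.
\newblock London Mathematical Society Student Texts 33, Cambridge University Press.

\bibitem[GR05]{GR05}
\textsc{Goldstein, L., Reinert, G.} (2005)
\newblock Distributional transformations, orthogonal polynomials, and Stein characterizations.
\newblock \emph{J. Theoret. Probab.} \textbf{18}, 237--260.

\bibitem[Lam01]{Lam01}
\textsc{Lam, T. Y.} (2001)
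\newblock \emph{A First Course in Noncommutative Rings}.
\newblock Second edition, Graduate Texts in Mathematics 131, Springer, New York.

\bibitem[Ste72]{Ste72}
\textsc{Stein, C.} (1972)
\newblock A bound for the error in the normal approximation to the distribution of a sum of dependent random variables.
\newblock In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~2, University of California Press, 583--602.

\end{thebibliography}

\end{document}
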